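# Doubly logarithmic complexity of a class of penalty algorithms for convex optimization using iteration dependent norms on linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many problems without inequality constraints must be solved in order to minimize a convex function $f$ subject to $m$ linear inequalities. Each subproblem exactly minimizes $f$ plus a two-sided quadratic penalty, whose diagonal norm may change from one subproblem to the next. For every closed convex $f$ for which the problem has a solution, $O(m^2\log m\,\log\log(mR/\epsilon))$ subproblems give a point that is feasible and optimal to within $\epsilon$, where $R$ is a known bound on the size of the problem. No smoothness, error bound or constraint qualification is needed. If $f$ is strongly convex and smooth, with known constants of ratio $\kappa$, and equality constraints are allowed in the subproblems, then $O(m^3\log m\,\log\log(m\kappa))$ subproblems give the exact solution and its active set, for any polyhedron. With uniformly equivalent norms, deterministic methods need of the order of $\log(1/\epsilon)$ subproblems already for $m=2$. The bounds count subproblems only. The work of choosing the norms is not shown to be polynomial, but is reduced to a fixed point problem in the $\ell_\infty$-norm.

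**Keywords:** Convex optimization, oracle complexity, iteration dependent norms, active set identification.

## 1 Introduction

Many algorithms for minimizing a function $f$ subject to the inequalities $\langle a_i,x\rangle\ge b_i$ $(i=1,\dots,m)$ proceed by solving problems that contain no inequalities. Active set methods impose some constraints as equations and ignore the others. Splitting methods add to $f$ a shifted quadratic penalty of the type introduced by Hestenes [11] and Powell [17]. Both kinds of subproblem have the form

$$\min_x\; f(x)+\frac{\delta}{2}\|x\|^2+\frac12\sum_{i=1}^m h_i(\langle a_i,x\rangle-r_i)^2, \tag{1.1}$$

where $\delta\ge0$, $h_i\in[0,\infty]$, and an infinite weight stands for an equation. The penalty is two-sided, so that (1.1) is a linear system when $f$ is quadratic. One-sided penalties and barriers, in contrast, leave the combinatorial difficulty of the inequalities inside the subproblem. The number of subproblems (1.1) that must be solved therefore measures what the inequalities cost.

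The classical theory shows that the active constraints of a nondegenerate problem are identified after finitely many iterations (see [2]). Conn, Gould, Sartenaer and Toint [6] prove this for trust region methods whose norm may change at every iteration, provided that all the norms are uniformly equivalent. Their analysis covers nonconvex objectives and curved constraints, but does not bound the number of iterations. Bounds such as those of [16] depend on the condition number and on the margin of strict complementarity. Végh [18] obtains a strongly polynomial reduction to equality constrained problems for a class of separable flow problems. For general convex $f$, one may try all $2^m$ active sets, and randomized pivoting lowers such counts to subexponential ones [7]. If an approximate solution suffices, splitting with fixed weights needs a number of steps polynomial in $1/\epsilon$ [10], and cutting planes reduce this to a number proportional to $\log(1/\epsilon)$ [12, 15].

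This paper shows that, for convex $f$ and linear constraints, an exponential improvement results from abandoning the uniform equivalence of the norms. Its results are the following.

- For any closed convex $f$, given a bound $R$ on the size of a solvable problem, accuracy $\epsilon$ is reached after $O(m^2\log m\,\log\log(mR/\epsilon))$ subproblems (Theorem 6). The dependence on $\epsilon$ is that of Newton's method near a regular solution, but it holds globally and without regularity.
- For smooth strongly convex $f$ with known constants and condition number $\kappa$, the exact solution is found after $O(m^3\log m\,\log\log(m\kappa))$ subproblems (Theorem 10). The bound involves no starting point, complementarity margin or condition measure of the constraints.
- If the ratios of the weights stay bounded, no deterministic method converges faster than linearly in the worst case (Theorem 11).

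To our knowledge, these are the first bounds for general convex objectives that are polynomial in $m$ and sublogarithmic in $1/\epsilon$ or $\kappa$. They are oracle bounds: subproblems are solved exactly, and computations that do not involve $f$ are not counted.

Our method does not follow the central path. It searches directly for the *logarithms* of the slacks at one distant point of that path. The main step (Lemma 3) shows that $O(m\log m)$ subproblems reveal the signs of the largest errors in any poor guess of these logarithms. The balanced points of Chen, Li and Yannakakis [4] (see also [9]), designed for $\ell_\infty$-contractions, then halve the set of possible guesses. Related ideas are known for linear programming. They include Chubanov's rescaling of coordinates [5] and the study of the central path in logarithmic scale [1]. According to the account in [20], the strongly polynomial algorithm obtained by OpenAI in 2026 draws on a search for $\ell_\infty$-contractions due to Soleymani and Farina. These works use explicit linear data, whereas $f$ is here an unknown convex function.

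Section 2 describes the setting and the algorithm, which is analyzed in Section 3. Section 4 applies it to general convex objectives, and Section 5 to the identification of the active set. Section 6 discusses uniformly equivalent norms and the cost of choosing the norms.

## 2 A class of penalty algorithms with iteration dependent norms

### 2.1 The problem

We consider

$$\min f(x)\quad\text{subject to}\quad x\in X\stackrel{\rm def}{=}\{x\in\mathbf R^n\mid Ax\ge b\}, \tag{2.1}$$

where $A$ has rows $a_1^T,\dots,a_m^T$. The data $A$ and $b$ are known. The convex function $f$ is accessed only by *calls*, each of which returns the minimizer of a subproblem (1.1) of our choice.

The symbol $\|\cdot\|$ denotes the Euclidean norm, and scalar functions act on vectors componentwise. In $O(\cdot)$ estimates the constants are absolute and $m$ is to be read as $\max[m,3]$.

We will use a known consequence of the method of centres of gravity (see [12, 15] for such methods), and recall its proof.

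**Lemma 1** *Let $F:\mathbf R^m\to\mathbf R^m$ be nonexpansive and let $0<\tau\le D$. There is a procedure ${\rm FP}(F,D,\tau)$ that evaluates $F$ at no more than $\lceil3m\log(3D/\tau)\rceil$ points, all of norm at most $2D$. If $F$ has a fixed point of norm at most $D$, the procedure returns one of these points, $p$ say, with $\|p-F(p)\|\le\tau$.*

**Proof.** Start from the ball of radius $3D/2$ about the origin. Let $p$ be the centre of gravity of the current body and let $g=p-F(p)$. If $\|g\|\le\tau$, return $p$. Otherwise intersect the body with the halfspace $\{u\mid\langle g,u-p\rangle\le0\}$.

For a fixed point $\bar p$, the inequality $\|p-g-\bar p\|\le\|p-\bar p\|$ gives $\langle g,p-\bar p\rangle\ge\frac12\|g\|^2$. Hence no cut removes any of the ball of radius $\tau/2$ about $\bar p$. By Grünbaum's theorem [8], a cut through the centre of gravity multiplies the volume by at most $1-1/e<e^{-1/3}$. Fewer than $3m\log(3D/\tau)$ cuts are therefore possible. □

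### 2.2 Slacks, multipliers and scalings

A call with finite weights produces slacks $s=Ax-b$ and multipliers $y_i=h_i(r_i-\langle a_i,x\rangle)$. The only consequence of convexity that our main algorithm uses is that such pairs form a monotone set. We therefore work with an abstract set $M\subseteq\mathbf R^m\times\mathbf R^m$, to be specified in Sections 4 and 5.

**AS.1** For all $(s,y)$ and $(s',y')$ in $M$, one has $\langle s-s',y-y'\rangle\ge0$.

Fix $\lambda>0$. Given a *scaling* $\omega\in\mathbf R^m$, we describe a pair $(s,y)$ by the coordinates

$$p_i=\frac12\Big(e^{-\omega_i}s_i+\frac{e^{\omega_i}y_i}{\lambda}\Big),\qquad q_i=\frac12\Big(e^{-\omega_i}s_i-\frac{e^{\omega_i}y_i}{\lambda}\Big). \tag{2.2}$$

This is Minty's parametrization [14] in a scaled norm. Note that $p_i^2-q_i^2=s_iy_i/\lambda$.

**AS.2** For every $\omega$ and $p$ in $\mathbf R^m$, one call returns a pair $(s,y)\in M$ that satisfies the first equation of (2.2) for all $i$.

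We write $T_\omega(p)$ for the vector $q$ of this pair. Since

$$\|p-p'\|^2-\|q-q'\|^2=\langle s-s',y-y'\rangle/\lambda\ge0 \tag{2.3}$$

for any two pairs in $M$, the pair in (AS.2) is unique and $T_\omega$ is nonexpansive.

**AS.3** The set $M$ contains a *central pair* $(s^c,y^c)$, that is, a pair with $s^c>0$ and $s_i^cy_i^c=\lambda$ for all $i$. A vector $\bar\omega$ and a number $\Omega\ge1$ are known such that $\omega^c\stackrel{\rm def}{=}\log s^c$ satisfies $\|\omega^c-\bar\omega\|_\infty\le\Omega$.

In the scaling $\omega$, the central pair has coordinates

$$p^c=\cosh v,\qquad q^c=\sinh v,\qquad\text{where } v=\omega^c-\omega. \tag{2.4}$$

We call a pair $(s,y)\in M$ *centred* if $s>0$, $y>0$ and $|s_iy_i-\lambda|\le\lambda/2$ for all $i$. Our aim is to find such a pair.

### 2.3 The algorithm

Define the constants

$$\eta=\frac{1}{20m^{3/2}},\qquad\theta=m\eta^2=\frac1{400m^2},$$

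and, with $q=T_\omega(p)$, the two maps

$$G_\omega(p)_i=\sqrt{1+q_i^2},\qquad F_\omega(p)_i=(1-\theta)\sqrt{1+q_i^2+\eta^2\|q\|^2}. \tag{2.5}$$

An evaluation of either map costs one call. The map $G_\omega$ uses the familiar square root smoothing of complementarity [3], and is nonexpansive.

The square root in $F_\omega$ is the Euclidean norm of $(1,q_i,\eta q)$. When $q$ is replaced by $q'$, the square of its change is thus at most $(q_i-q_i')^2+\eta^2\|q-q'\|^2$. Summing over $i$, we see that $F_\omega$ is a contraction with constant

$$(1-\theta)\sqrt{1+\theta}\le1-\theta/2. \tag{2.6}$$

We also need the $2m$ pyramids with apex $\omega$,

$$P_j^{\pm}(\omega)=\{z\in\mathbf R^m\mid\pm(z_j-\omega_j)=\|z-\omega\|_\infty\}.$$

They cover $\mathbf R^m$ and overlap in sets of volume zero. We say that $\omega$ is *balanced* for a bounded measurable set $Z$ if $Z\cap P_j^+(\omega)$ and $Z\cap P_j^-(\omega)$ have the same volume for every $j$.

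**Algorithm 1**

**Step 0: initialization.** Set $Z_0=\{z\mid\|z-\bar\omega\|_\infty\le\Omega+\frac12\}$ and $k=0$.

**Step 1: choice of the norm.** Choose a scaling $\omega$ that is balanced for $Z_k$.

**Step 2: centring test.** Run ${\rm FP}(G_\omega,D,1/(10D))$ with $D=13m^{3/2}$. If one of its calls returns a centred pair, stop.

**Step 3: sign test.** Compute $c=\|F_\omega(0)\|$ and $p={\rm FP}(F_\omega,\,2c/\theta,\,\theta\eta c/4)$. Let $\sigma\in\{-1,+1\}^m$ be the vector of signs of $T_\omega(p)$, zero being counted as positive.

**Step 4: update.** Set

$$Z_{k+1}=Z_k\cap\bigcup_{j=1}^mP_j^{\sigma_j}(\omega),$$

increase $k$ by one and return to Step 1.

The set $Z_k$ contains the values of $\omega^c$ that have not yet been excluded. Successive scalings may differ by as much as a multiple of $\Omega$, so the corresponding weights may differ by factors exponential in $\Omega$.

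## 3 Global complexity of Algorithm 1

Throughout this section we assume (AS.1)–(AS.3) and use the notation (2.4).

### 3.1 The two tests

We first show that the algorithm stops when the scaling is roughly correct.

**Lemma 2** *If $\sinh\|v\|_\infty\le12m$, then Step 2 finds a centred pair.*

**Proof.** The point $p^c$ is a fixed point of $G_\omega$, and $\|p^c\|\le\sqrt m\sqrt{1+144m^2}\le D$. By Lemma 1, Step 2 evaluates $G_\omega$ at a point $p$ with $\|p\|\le2D$ and

$$\Big|p_i-\sqrt{1+q_i^2}\Big|\le\tau=\frac1{10D}\quad\text{for all } i.$$

Hence $p_i>0$ and $|p_i^2-q_i^2-1|\le\tau(4D+\tau)\le\frac12$. In particular $p_i>|q_i|$, and (2.2) shows that the corresponding pair is centred. □

The next lemma is the heart of the analysis. It holds however large the error $v$ may be.

**Lemma 3** *Step 3 is well defined and uses $O(m\log m)$ calls. If $\sinh\|v\|_\infty>12m$, then $\|v\|_\infty>3$ and*

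$$\sigma_jv_j>0\quad\text{for every } j \text{ such that } |v_j|\ge\|v\|_\infty-1. \tag{3.1}$$

**Proof.** Let $\bar p$ be the fixed point of the contraction $F_\omega$, and define

$$\bar q=T_\omega(\bar p),\qquad t=\sqrt{1+\eta^2\|\bar q\|^2},\qquad\rho_i=\sqrt{\bar q_i^2+t^2}.$$

Then $\bar p=(1-\theta)\rho$, and therefore

$$\|\bar p\|^2=(1-\theta)^2\big(m+(1+\theta)\|\bar q\|^2\big)\le m+\|\bar q\|^2\le t^2/\eta^2. \tag{3.2}$$

By (2.6), we have $c/2\le\|\bar p\|\le2c/\theta$, and $c>0$ by (2.5). Lemma 1 thus applies in Step 3, with a ratio $D/\tau=8/(\theta^2\eta)$ that is polynomial in $m$. Using (2.6) and (3.2), we find that the returned point satisfies

$$\|T_\omega(p)-\bar q\|\le\|p-\bar p\|\le\frac2\theta\|p-F_\omega(p)\|\le\frac{\eta c}2\le t. \tag{3.3}$$

Assume now that $Q\stackrel{\rm def}{=}\|q^c\|_\infty=\sinh\|v\|_\infty>12m$. Then $\|v\|_\infty>3$, because $\sinh3<12$. We expand the inequality $\|\bar q-q^c\|^2\le\|\bar p-p^c\|^2$ and use both $\|p^c\|^2-\|q^c\|^2=m$ and (3.2). This gives

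$$\langle\bar p,p^c\rangle-\langle\bar q,q^c\rangle\le m.$$

Since $\bar p=(1-\theta)\rho$, $\|\bar q\|\le t/\eta$ and $\|q^c\|\le\sqrt m\,Q$, it follows that

$$(1-\theta)\sum_{i=1}^m(\rho_ip_i^c-\bar q_iq_i^c)\le m+\theta\langle\bar q,q^c\rangle\le m+\frac{tQ}{20}. \tag{3.4}$$

Every term of this sum is nonnegative, because $\rho_i\ge|\bar q_i|$ and $p_i^c\ge|q_i^c|$.

Consider an index $j$ with $|v_j|\ge\|v\|_\infty-1$. The ratio $\sinh(V-1)/\sinh V$ increases with $V$ and exceeds $1/3$ at $V=3$, so $|q_j^c|\ge Q/3$. Let $u=\bar q_j\,{\rm sign}(v_j)$ and suppose that $u\le t$. As $\sqrt{u^2+t^2}-u$ decreases with $u$, the $j$th term of the sum is at least

$$\big(\sqrt{u^2+t^2}-u\big)|q_j^c|\ge(\sqrt2-1)\,tQ/3.$$

Because $(1-\theta)(\sqrt2-1)\ge2/5$, inequality (3.4) then gives $\frac2{15}tQ\le m+\frac1{20}tQ$, that is, $tQ\le12m$. This is impossible, since $t\ge1$ and $Q>12m$.

Hence $u>t$, and (3.3) shows that $T_\omega(p)_j$ is nonzero and has the sign of $v_j$. □

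### 3.2 The number of iterations

The following lemma is a version for volumes of the balanced point theorem of [4].

**Lemma 4** *Every measurable subset $Z$ of the cube $Z_0$ has a balanced point.*

**Proof.** The function

$$\psi_j(\omega)={\rm vol}(Z\cap P_j^+(\omega))-{\rm vol}(Z\cap P_j^-(\omega))$$

is continuous, by dominated convergence. If $\omega$ lies on the facet of $Z_0$ where the $j$th coordinate is smallest, then $Z_0\cap P_j^-(\omega)=\{\omega\}$ and so $\psi_j(\omega)\ge0$. Similarly, $\psi_j\le0$ on the opposite facet. By the Poincaré–Miranda theorem, $\psi_1,\dots,\psi_m$ have a common zero in $Z_0$. □

**Theorem 5** *Assume that (AS.1)–(AS.3) hold. Then Algorithm 1 finds a centred pair within $m\log_2(2\Omega+1)+1$ iterations, and hence with*

$$O\big(m^2\log m\,\log(2\Omega+1)\big)$$

*calls.*

**Proof.** Let $U$ be the cube of side one centred at $\omega^c$. By (AS.3), $U\subseteq Z_0$.

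Consider an iteration that does not stop. By Lemmas 2 and 3, we have $\|v\|_\infty>3$ and (3.1) holds. Take $z\in U$ and an index $j$ with $|z_j-\omega_j|=\|z-\omega\|_\infty$. Then

$$|v_j|\ge\|z-\omega\|_\infty-\tfrac12\ge\|v\|_\infty-1>2.$$

Thus $z_j-\omega_j$ has the sign of $v_j$, which is $\sigma_j$ by (3.1). Hence $z\in P_j^{\sigma_j}(\omega)$, and Step 4 removes no point of $U$.

On the other hand, Step 4 keeps exactly one pyramid of each opposite pair. As $\omega$ is balanced, it halves the volume. After $k$ complete iterations we therefore have

$$1={\rm vol}(U)\le{\rm vol}(Z_k)=2^{-k}(2\Omega+1)^m.$$

This bounds $k$. Each iteration uses $O(m\log m)$ calls, by Lemmas 1 and 3. □

Only the monotonicity of $M$ has been used. Theorem 5 therefore applies also to monotone complementarity problems that do not come from a minimization, whenever (AS.2) and (AS.3) hold.

## 4 Convergence for general convex objectives

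We now return to problem (2.1), under the following assumption.

**AS.4** The function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is closed and convex, and (2.1) has a solution $x_*$ of finite value. A number $R\ge1$ is known that bounds $\|x_*\|$, all $\|a_i\|$ and all $|b_i|$, and for which

$$f(x)\ge f(x_*)-R-R\|x-x_*\|\quad\text{for all } x. \tag{4.1}$$

Such a number always exists, because a closed proper convex function has an affine minorant. Lagrange multipliers for (2.1) need not exist. We write $\mathbf 1$ for the vector of ones.

**Theorem 6** *Assume that (AS.4) holds and let $\epsilon\in(0,1]$. Then a point $x$ such that*

$$Ax\ge b-\epsilon\mathbf 1\quad\text{and}\quad f(x)\le f(x_*)+\epsilon \tag{4.2}$$

*can be found deterministically with $O(m^2\log m\,\log\log(mR/\epsilon))$ calls. All these calls have finite positive weights and $\delta=\epsilon/R^2$.*

**Proof.** Let $\lambda=\epsilon/(3m)$ and $s(x)=Ax-b+\epsilon\mathbf 1$, and define

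$$M=\{(s(x),y)\mid A^Ty-\delta x\in\partial f(x)\}.$$

Assumption (AS.1) follows from the monotonicity of $\partial f$.

Given $\omega$ and $p$, choose

$$h_i=\lambda e^{-2\omega_i},\qquad r_i=b_i-\epsilon+2e^{\omega_i}p_i. \tag{4.3}$$

The subproblem (1.1) is strongly convex. At its minimizer $x$, the vector with components $y_i=h_i(r_i-\langle a_i,x\rangle)$ satisfies $(s(x),y)\in M$. Substituting (4.3) in the definition of $y_i$ gives the first equation of (2.2). Hence (AS.2) holds.

Now let $(s(x),y)$ be any centred pair. We have

$$\langle y,s(x)\rangle\le\frac\epsilon2,\qquad s(x_*)\ge\epsilon\mathbf 1,\qquad 2\langle x,x-x_*\rangle\ge\|x-x_*\|^2-R^2.$$

The subgradient inequality therefore gives

$$\begin{aligned}f(x)-f(x_*)&\le\langle y,s(x)-s(x_*)\rangle-\delta\langle x,x-x_*\rangle\\&\le\epsilon-\epsilon\|y\|_1-\frac\delta2\|x-x_*\|^2.\end{aligned} \tag{4.4}$$

Together with $s(x)>0$, this shows that $x$ satisfies (4.2).

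It remains to verify (AS.3). The function

$$f(x)+\frac\delta2\|x\|^2-\lambda\sum_{i=1}^m\log s_i(x)$$

is closed, strongly convex and finite at $x_*$. It thus has a minimizer $x^c$. The barrier term is differentiable near $x^c$, so the optimality condition there provides a central pair $(s^c,y^c)$.

Let $d=\|x^c-x_*\|$. From (4.1) and (4.4) we obtain

$$\epsilon\|y^c\|_1+\frac\delta2d^2\le2R+Rd.$$

If $d\ge2$, the right-hand side is at most $2Rd$, so that $d\le4R/\delta=4R^3/\epsilon$. This bound is trivial when $d<2$. It follows that $\|y^c\|_1\le6R^4/\epsilon^2$, and hence that

$$\frac{\epsilon^3}{18mR^4}\le\frac\lambda{y_i^c}=s_i^c\le R(R+d)+R+1\le\frac{7R^4}\epsilon.$$

Thus (AS.3) holds with $\bar\omega=0$ and $\Omega=\log(18mR^4/\epsilon^3)$. The result follows from Theorem 5. □

## 5 Identification of the correct active set

### 5.1 The assumptions

We now wish to solve (2.1) exactly.

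**AS.5** The set $X$ is nonempty. The function $f$ is strongly convex on $\mathbf R^n$ with modulus $\ell>0$, its gradient is Lipschitz continuous with constant $L$, and both constants are known.

We set $\kappa=L/\ell$ and rescale $f$ so that $L=1$. In this section $\delta=0$, zero and infinite weights are allowed, and each call also returns the gradient of $f$ at the minimizer. We assume neither linear independence of the active constraints nor strict complementarity. The solution is denoted by $x_*$, and $g_*=\nabla f(x_*)$.

For a nonempty closed convex set $Y$, let $\Pi_Y$ be the Euclidean projection onto $Y$, let $x_Y$ minimize $f$ on $Y$, and define the criticality measure

$$e_Y(x)=\|x-\Pi_Y(x-\nabla f(x))\|.$$

Its properties are classical.

**Lemma 7** *Assume that (AS.5) holds. Then the map $x\mapsto x-\nabla f(x)$ has Lipschitz constant $1-1/\kappa$, the function $e_Y$ has Lipschitz constant $2$, and*

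$$\|x-x_Y\|/\kappa\le e_Y(x)\le2\|x-x_Y\|\quad\text{for all } x. \tag{5.1}$$

**Proof.** The map is the gradient of the convex function $\phi=\frac12\|\cdot\|^2-f$, and $\frac12(1-1/\kappa)\|\cdot\|^2-\phi$ is also convex. This gives the first claim. The others follow because $x\mapsto\Pi_Y(x-\nabla f(x))$ is then a contraction with constant $1-1/\kappa$ and fixed point $x_Y$. □

For $I\subseteq\{1,\dots,m\}$, let

$$V_I=\{x\mid\langle a_i,x\rangle=b_i\ \text{for } i\in I\},\qquad N_I={\rm span}\{a_i\mid i\in I\}.$$

When $V_I$ is nonempty, we write $x_I$ and $e_I$ for $x_{V_I}$ and $e_{V_I}$. The point $x_I$ is obtained with one call. Splitting the vector that defines $e_I$ along $N_I$ and $N_I^\perp$ gives

$$e_I(x)^2={\rm dist}(x,V_I)^2+{\rm dist}(\nabla f(x),N_I)^2. \tag{5.2}$$

If $I_*$ is the active set at $x_*$, the optimality conditions for (2.1) imply that $e_{I_*}(x_*)=0$.

### 5.2 Refining an approximate solution

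We first show that the error can be reduced by any factor $K$, at a cost that is doubly logarithmic in $K$ and independent of $A$ and $b$.

**Lemma 8** *Assume that (AS.5) holds. Let $\tilde x$, $\nabla f(\tilde x)$, $K\ge1$ and $\rho>0$ be given, with $\|\tilde x-x_*\|\le\rho$. Then a point within distance $\rho/K$ of $x_*$, and its gradient, can be found with $O(m^2\log m\,\log\log(m\kappa K))$ calls.*

**Proof.** Let $E$ index the constraints that hold as equations on the whole of $X$, and let $J$ index the others. If $J$ is empty, then $x_*=x_E$ and one call suffices. Otherwise, let $s(x)$ be the vector of slacks indexed by $J$, set $\lambda=\rho^2/(3m\kappa K^2)$, and define

$$M=\Big\{(s(x),y)\;\Big|\;x\in V_E,\ \nabla f(x)-\sum_{i\in J}y_ia_i\in N_E\Big\}.$$

For such a pair and any $u\in V_E$, convexity gives

$$f(x)-f(u)\le\langle y,s(x)-s(u)\rangle. \tag{5.3}$$

Adding two of these inequalities proves (AS.1). For (AS.2), we use (4.3) with $\epsilon=0$ for $i\in J$, and take $h_i=\infty$ and $r_i=b_i$ for $i\in E$.

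If the pair is centred, then $x\in X$. Strong convexity and (5.3) with $u=x_*$ then yield

$$\langle g_*,x-x_*\rangle+\frac{\|x-x_*\|^2}{2\kappa}\le f(x)-f(x_*)\le\frac{3m\lambda}2=\frac{\rho^2}{2\kappa K^2}. \tag{5.4}$$

The first term is nonnegative, so $\|x-x_*\|\le\rho/K$. It thus suffices to find a centred pair.

Some point of $X$ has $s(x)>0$. Hence $f-\lambda\sum_{i\in J}\log s_i$ has a minimizer $x^c$ on $V_E$, which provides a central pair $(s^c,y^c)$. We now estimate $s^c$ without any call. Let

$$z=\tilde x-\nabla f(\tilde x),\qquad\hat x=\Pi_X(z),\qquad\hat g=\hat x-z.$$

The same formulae applied to $x_*$ return $x_*$ and $g_*$. Both $\Pi_X$ and ${\rm Id}-\Pi_X$ are nonexpansive, so Lemma 7 gives

$$\|\hat x-x_*\|\le\rho,\qquad\|\hat g-g_*\|\le\rho. \tag{5.5}$$

Moreover, $\hat x$ minimizes $\langle\hat g,\cdot\rangle$ on $X$, and $x_*$ minimizes $\langle g_*,\cdot\rangle$ on $X$. Define

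$$B=\{u\in X\mid\|u-\hat x\|\le\rho,\ \langle\hat g,u-\hat x\rangle\le\rho^2\},\qquad w_i=\max_{u\in B}s_i(u).$$

By (5.4) and (5.5), we have $\|x^c-\hat x\|\le2\rho$ and

$$\langle\hat g,x^c-\hat x\rangle\le\langle g_*,x^c-\hat x\rangle+2\rho^2\le\langle g_*,x^c-x_*\rangle+2\rho^2\le3\rho^2.$$

Therefore $(2\hat x+x^c)/3\in B$, which implies that $s_i^c\le3w_i$.

Conversely, every $u\in B$ satisfies $\|u-x_*\|\le2\rho$, and so

$$f(u)-f(x_*)\le\langle g_*,u-x_*\rangle+2\rho^2\le\langle\hat g,u-x_*\rangle+4\rho^2\le\langle\hat g,u-\hat x\rangle+4\rho^2\le5\rho^2.$$

Applying (5.3) at $x^c$, we deduce that $\langle y^c,s(u)\rangle\le5\rho^2+m\lambda\le6\rho^2$. Since $y_i^c=\lambda/s_i^c$, this gives $s_i^c\ge w_i/(18m\kappa K^2)$.

Thus (AS.3) holds with $\bar\omega=\log w$ and $\Omega=\log(18m\kappa K^2)$, and Theorem 5 completes the proof. □

### 5.3 Eliminating the wrong active sets

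Refinement alone does not identify the active set, because wrong sets may be arbitrarily close to optimal. We combine it with a pruning argument of the kind used for point location in arrangements [13].

Let $W$ be the range of $A^T$, and let $\mathcal C$ be a nonempty family of index sets $I$ with $V_I\neq\emptyset$. A *range* of $\mathcal C$ is a subfamily of the form

$$\{I\in\mathcal C\mid{\rm dist}(x,V_I)^2+{\rm dist}(g,N_I)^2\le t\},\qquad x,g\in W,\ t\in\mathbf R. \tag{5.6}$$

We call it *large* if it has more than $|\mathcal C|/2$ members. These notions do not involve $f$.

**Lemma 9** *There is a nonempty subfamily $\mathcal T\subseteq\mathcal C$ with $O(m^2)$ members that meets every large range.*

**Proof.** After a slight increase of $t$, a range is determined by the strict signs of at most $2^m$ polynomials of degree at most two in at most $2m+1$ variables. By Warren's theorem [19], $N$ such polynomials in $k$ variables take at most $(8eN)^k$ strict sign patterns. There are therefore $2^{O(m^2)}$ ranges.

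By averaging, any nonempty collection of large ranges has more than half of its members meeting in a single $I\in\mathcal C$. Choosing such sets $I$ greedily meets all large ranges in $O(m^2)$ steps. At least one set is chosen, because $\mathcal C$ is itself a large range. □

**Algorithm 2**

**Step 0: initialization.** Let $\mathcal C_0$ consist of all $I$ with $V_I\ne\emptyset$, and set $k=0$.

**Step 1: equality constrained trials.** Choose $\mathcal T_k\subseteq\mathcal C_k$ as in Lemma 9 and compute $x_I$ for all $I\in\mathcal T_k$. Let $\tilde x$ be one of these points with the smallest value of $e_X$, and set $\alpha_k=e_X(\tilde x)$. If $\alpha_k=0$, stop.

**Step 2: refinement.** Apply Lemma 8 with $\rho=\kappa\alpha_k$ and $K=10\kappa^2$. This gives a point $x_k$ with $\|x_k-x_*\|\le\tau_k\stackrel{\rm def}{=}\alpha_k/(10\kappa)$.

**Step 3: elimination.** Set $\mathcal C_{k+1}=\{I\in\mathcal C_k\mid e_I(x_k)\le2\tau_k\}$, increase $k$ by one and return to Step 1.

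**Theorem 10** *Assume that (AS.5) holds. Then Algorithm 2 stops with $\tilde x=x_*$, and hence with the exact active set, after*

$$O\big(m^3\log m\,\log\log(m\kappa)\big)$$

*calls.*

**Proof.** The stopping test and the choice of $\rho$ are both justified by (5.1).

Consider an iteration that does not stop. Since $e_{I_*}(x_*)=0$, Lemma 7 gives $e_{I_*}(x_k)\le2\tau_k$. Thus $I_*$ is never eliminated. The same lemma shows that

$$\mathcal C_{k+1}\subseteq\mathcal R\stackrel{\rm def}{=}\{I\in\mathcal C_k\mid e_I(x_*)\le4\tau_k\}.$$

The family $\mathcal R$ is a range of $\mathcal C_k$. This follows from (5.2), because $g_*\in W$ and because projecting $x_*$ onto $W$ does not change its distance to any $V_I$.

For $I\in\mathcal T_k$, two applications of (5.1) give

$$e_I(x_*)\ge\frac{\|x_I-x_*\|}\kappa\ge\frac{e_X(x_I)}{2\kappa}\ge\frac{\alpha_k}{2\kappa}=5\tau_k.$$

Hence $\mathcal R$ does not meet $\mathcal T_k$, and so it is not large. We conclude that $1\le|\mathcal C_{k+1}|\le|\mathcal C_k|/2$.

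As $|\mathcal C_0|\le2^m$, there are at most $m+1$ iterations. Each uses $O(m^2)$ calls in Step 1 and $O(m^2\log m\,\log\log(m\kappa))$ calls in Step 2. □

## 6 Discussion and extensions

### 6.1 Uniformly equivalent norms are not sufficient

The weights (4.3) may differ enormously from one constraint to another. We show, by a resisting oracle argument in the style of [15], that this cannot be avoided even for well conditioned problems.

**Theorem 11** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $m=n=2$, let the constraints be $x\ge0$, and let $\nu\ge1$. Consider a deterministic method that makes $N$ calls, all with $h_1\le\nu h_2$, and receives the minimizers and the gradients there. Then there is a smooth $f$, whose Hessians have eigenvalues in $[\frac12,\frac32]$, for which the output of the method is at distance at least $(c_1/\nu)^{N+1}$ from $x_*$.*

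**Proof.** We may take $\delta=0$, since this term can be absorbed in the weights and shifts without violating $h_1\le\nu h_2$. For $z\in\mathbf R^2$ with $z_1<0<z_2$, the minimizer of $\frac12\|x-z\|^2$ subject to $x\ge0$ is $x(z)=(0,z_2)$.

We maintain a function $f$ with the required Hessians, a point $z$ and a radius $\rho$, with two properties. First, $f$ equals $\frac12\|x-z\|^2$ plus a constant on the closed ball $S$ of radius $\rho$ about $x(z)$. Second, all the minimizers returned so far are correct for $f$ and lie outside $S$. Initially $z=(-1,1)$, $\rho=1$ and $f$ is quadratic.

Fix a smooth function $\chi$ that equals one on the ball of radius $\frac12$ and vanishes outside the unit ball. For a sufficiently small absolute constant $c_0\le\frac14$ and any $\|d\|\le c_0\rho$, the function

$$f^d(x)=f(x)-\chi\Big(\frac{x-x(z)}\rho\Big)\langle d,x-x(z)\rangle$$

again has the required Hessians. It equals $f$ outside $S$, so the previous answers remain correct. Within distance $\rho/2$ of $x(z)$, it equals $\frac12\|x-z-d\|^2$ plus a constant. Its constrained minimizer is therefore $x(z+d)$.

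Consider the next call. Let $u(d)$ be its answer for the objective $\frac12\|x-z-d\|^2$. The map $d\mapsto u(d)-x(z+d)$ is affine, with diagonal derivative whose entries are

$$\frac1{1+h_1}\quad\text{and}\quad-\frac{h_2}{1+h_2},$$

limits being taken for infinite weights. If $h_2\ge1$, the second entry has modulus at least $\frac12$. Otherwise $h_1\le\nu$, and the first is at least $1/(2\nu)$. Hence some $d\in\{(0,0),(c_0\rho,0),(0,c_0\rho)\}$ satisfies

$$\|u(d)-x(z+d)\|\ge\frac{c_0\rho}{4\nu}.$$

We replace $f$, $z$ and $\rho$ by $f^d$, $z+d$ and $c_0\rho/(8\nu)$, and answer the call for the new function. The new ball lies in the interior of the region where $f^d$ is the stated quadratic. If the answer were in this ball, it would therefore equal $u(d)$, which is not in the ball. Both properties are thus maintained. The total change in $z$ is at most $\frac12$, so its signs are preserved.

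After $N$ calls we have $\rho=(c_0/(8\nu))^N$. The functions $f$ and $f^{(0,c_0\rho)}$ agree with all the answers, and their solutions are $c_0\rho$ apart. The result follows with $c_1=c_0/8$. □

These problems satisfy (AS.4) with $R=2$ and (AS.5) with $\kappa=3$. For them, (4.2) implies that $\|x-x_*\|^2\le10\epsilon$. When $\nu$ is fixed, of the order of $\log(1/\epsilon)$ calls are therefore necessary, and no fixed number of calls gives the exact solution.

### 6.2 The cost of choosing the norms

We do not know how to carry out Step 1 of Algorithm 1 in polynomial time. However, it can be replaced by any method for fixed points in the $\ell_\infty$-norm. Let $C=\{\omega\mid\|\omega-\bar\omega\|_\infty\le\Omega\}$. We count real operations, including square roots and exponentials.

**Theorem 12** *Assume that (AS.1)–(AS.3) hold. Suppose that a deterministic algorithm, given an oracle for any $\ell_\infty$-nonexpansive map $\Phi:C\to C$, finds a point with $\|\Phi(\omega)-\omega\|_\infty\le\frac14$. Suppose that it uses at most $T$ operations and $N$ evaluations, including one at its output. Then a centred pair can be found with $O(Nm^2\log m)$ calls and $O(T)+{\rm poly}(m,N)$ other operations.*

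**Proof.** Use ellipsoids in place of centres of gravity in Lemma 1, cutting with the initial ball whenever the centre leaves it. Steps 2 and 3 of Algorithm 1 then need $O(m^2\log m)$ calls and polynomially many operations.

We simulate the given algorithm. At each of its queries $\omega$, we run Step 2 and stop if it succeeds. Otherwise we run Step 3 and construct an answer $\Phi(\omega)\in C$. The answers will be nonexpansive on the set of queries and will satisfy

$$\|\Phi(\omega)-\omega^c\|_\infty\le\|\omega-\omega^c\|_\infty-\tfrac12. \tag{6.1}$$

Fix a coordinate $j$. Consider the $j$th side of $C$ and, for each earlier query $\omega'$, the interval with centre $\Phi_j(\omega')$ and radius $\|\omega-\omega'\|_\infty$. These intervals meet pairwise, so their intersection $H_j$ is nonempty. We define $\Phi_j(\omega)$ to be the point of $H_j$ nearest to $\omega_j+\sigma_j/2$. This preserves nonexpansiveness.

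Let $H_j'$ be the interval with centre $\omega_j^c$ and radius $\|\omega-\omega^c\|_\infty-\frac12$. By (3.1), it contains $\omega_j+\sigma_j/2$. It meets the side of $C$ at $\omega_j^c$. It also meets each of the other intervals, by (6.1) at $\omega'$ and the triangle inequality. Hence $H_j'$ meets $H_j$, and so it contains $\Phi_j(\omega)$. This proves (6.1).

Suppose that Step 2 never succeeds during the first $N$ queries. The answers extend to a nonexpansive map from $C$ to itself, by extending each coordinate as a 1-Lipschitz function and truncating. The simulated algorithm must then have made a query with $\|\Phi(\omega)-\omega\|_\infty\le\frac14$, which contradicts (6.1). □

In particular, a fixed point algorithm whose work is polynomial in $m$ and $\log\Omega$ would make the entire method of Theorem 6 polynomial in $m$ and $\log\log(mR/\epsilon)$, apart from the calls themselves and products with $A$. This does not extend to Algorithm 2, which also handles exponentially many index sets.

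## 7 Conclusions and perspectives

We have shown that linear inequalities in a convex problem cost a number of quadratic penalty subproblems that is polynomial in the number of constraints and doubly logarithmic in the size of the problem and the accuracy. For smooth strongly convex objectives, the active set is identified exactly, with only a doubly logarithmic dependence on the condition number. Both results rely on norms that are far from uniformly equivalent.

Three questions are left open. The first is whether the factor $\log\log(m\kappa)$ can be removed, which would give a polynomial bound in $m$ alone. The second is whether the same counts can be achieved with polynomial work between calls. The third is whether they extend to curved constraints, such as the semidefinite cone.
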